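# The Best Bound Reachable by Dual Ascent Message Passing Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual ascent framework of Swoboda, Kuske and Savchynskyy leaves the order and the weights of messages to the user. We ask what the best choice can achieve and show that no algorithm can tell. On one fixed Lagrangean decomposition with a star-shaped factor graph, it is undecidable whether, from a given starting point, some choice closes the whole gap to the optimum or every choice closes less than one percent of it. Both cases occur on open sets of starting points. When the optimum is reachable, the number of messages required has no computable bound. The same holds for decompositions into two factors and for exact coordinate ascent on a fixed concave piecewise-linear function.

## 1 Introduction

Message passing solvers for Lagrangean decompositions improve a lower bound by local updates that never decrease it. They can stop short of the optimum, and where they stop depends on the order and size of the updates. Much effort has gone into choosing these parameters, by hand [2, 3, 4] and by learning [5].

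The framework of [1] makes the available choices precise. It defines *admissible messages* for a large class of decompositions, and any sequence of them is a monotone method. Every starting point therefore has a *best reachable bound*, which no tuning of the parameters can exceed.

Can this bound be computed? Two neighboring questions are easy. The optimum of the relaxation is the value of a linear program. For conditional random fields (CRFs), constraint propagation decides whether the current bound can be improved at all [6, 7]. We show that the best reachable bound, in contrast, cannot even be approximated.

**Related Work.** The closest result known to us concerns soft arc consistency. Cooper and Schiex [8] proved that finding a closure with the largest bound is NP-hard for integer costs. With rational costs and simultaneous operations, the problem becomes a linear program [9, 7]. The messages of [1] are real-valued but sequential, and each must preserve the bound (1) below. Neither result applies to them.

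That coordinate methods stall on non-smooth functions is classical [13]. Werner and Průša [10] showed that if some sequence of block updates improves the objective, then so does every fair sequence obeying their relative interior rule. This settles whether an improvement exists, but not how large it can be. Voráček and Werner [11] proved that max-sum diffusion and max-marginal averaging converge to fixed points. Dlask and Werner [12] gave a class of linear programs whose interior local optima are all global. For the simplex method, predicting the course of a fixed pivot rule is PSPACE-complete [14], but the final value is always optimal.

Our proof borrows three ideas. Storing stacks in real numbers is standard for piecewise-affine dynamical systems [15, 16]. Post [17] observed that a deterministic machine may be allowed to step backwards without changing whether it halts. Our finite control resembles token jumping in reconfiguration problems [18]. The new difficulty is to make a *concave* function enforce a computation against every schedule, including schedules that alter the stored numbers in exchange for a small gain in the bound.

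**Contribution.**

(i) We construct a factor on which admissible messages can simulate a given two-stack machine and cannot shortcut its computation (Section 3).

(ii) We deduce that the best reachable bound is uncomputable on a fixed instance. The threshold problem is exactly as hard as the halting problem, and the number of messages needed is proportional to the running time of the machine (Section 4).

(iii) We extend this to two factors, to couplings consisting of single scalar constraints, and to exact coordinate ascent (Section 5).

The proofs are collected in the supplementary material.

**Notation.** We write $p(I)=\sum_{e\in I}p_e$, and $\chi_I$ for the indicator vector of $I$. The number of ones in a binary vector $z$ is $|z|$. Vector inequalities and the maximum $p\vee p'$ are taken coordinatewise.

## 2 Admissible Messages and Reachable Bounds

An *integer-relaxed pairwise-separable linear program* (IRPS-LP) [1] consists of factors $i$ with configurations $X_i\subseteq\{0,1\}^{d_i}$ and costs $\theta_i$. The variables $\mu_i\in\operatorname{conv}X_i$ are coupled by constraints $A_{(i,j)}\mu_i=A_{(j,i)}\mu_j$, whose matrices are binary and map configurations to binary vectors. Each scalar constraint, called a *row*, has one dual variable. With $\phi_{(i,j)}=-\phi_{(j,i)}$, the lower bound is

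$$D(\phi)=\sum_i\min_{x\in X_i}\langle\theta_i^\phi,x\rangle,\qquad \theta_i^\phi=\theta_i+\sum_jA_{(i,j)}^\top\phi_{(i,j)}.\tag{1}$$

A *message* of factor $i$ is a change $\Delta$ of the vectors $\phi_{(i,j)}$. It is *admissible* if some minimizer $x^*$ of factor $i$ satisfies two conditions:

- $\Delta\ge0$ on rows where $x^*$ has value 1, and $\Delta\le0$ on rows where it has value 0;
- $x^*$ is still a minimizer after the change.

Algorithm 2 of [1] computes maximal admissible messages and applies them with nonnegative weights of sum at most one. In a *basic step*, one factor sends $\omega\Delta^*$ to one neighbor, where $\omega\in[0,1]$ and $\Delta^*$ is an admissible message to that neighbor of largest $\ell_1$-norm. On our instances, this is a step of Algorithm 2 with its default objective.

**Definition 1.** A *run* is a finite sequence of admissible messages. The *best reachable bound* $D^\star(\phi)$ is the supremum of $D$ over the end points of all runs starting at $\phi$. A *monotone move* changes one dual variable so that $D$ is nondecreasing along the traversed segment.

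**Lemma 1.** *(i) An admissible message vanishes on every row in which two minimizers of the sender differ. (ii) Every update of Algorithm 2 is admissible. (iii) An admissible message can be applied one row at a time, and each of these steps is admissible and a monotone move.*

**Proposition 1.** *Given rational $\theta,\phi,\gamma$ and an integer $N$, one can decide whether some run of $N$ messages from $\phi$ ends with $D>\gamma$. Hence $D^\star(\phi)>\gamma$ is semi-decidable.*

Our instance combines the following two examples.

**Example 1 (Registers).** Let $\mathcal R$ be a finite set of *registers*. A *term* is a function $\tau(p)=p(I_\tau)+c_\tau$ with $I_\tau\subseteq\mathcal R$. A finite family of terms defines a factor with one configuration per term. This configuration consists of $\chi_{I_\tau}$ and an uncoupled unit vector identifying $\tau$, and it has cost $-c_\tau$. Couple each coordinate $e\in\mathcal R$ to its own Boolean factor of zero cost. With dual variables $p_e$,

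$$D(p)=-E(p)+\sum_e\min(0,p_e),\qquad E(p)=\max_\tau\tau(p).\tag{2}$$

A term attaining the maximum is *tight*. Suppose every register occurs in some term. For $p\ge0$, the following two *operations* are then basic steps:

- lowering a register to zero, which is the maximal message of its Boolean factor;
- raising a register by an amount that leaves $E$ unchanged, which is a fraction of the maximal message of the large factor.

**Example 2 (Trap).** Let $G\ge1$ be an integer, and couple two factors on $z\in\{0,1\}^3$ by equality. The first allows $Z=\{110,101,011\}$ at zero cost. The second allows $|z|=1$ at cost $0$ and $|z|=2$ at cost $G$. The optimum is $G$.

Add $\langle y,z\rangle$ to the first factor and subtract it from the second. As long as at most one coordinate of $y$ exceeds $G$,

$$D(y)=y_1+y_2+y_3-2\max y.\tag{3}$$

The slope in $y_k$ is $+1$ below the maximum of the other two coordinates and $-1$ above it. So a monotone move takes $y_k$ towards that maximum and never past it. In particular, monotone moves preserve the condition $y_1=\max y\le0$, under which $D\le y_1\le0$.

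## 3 Simulation of Two-Stack Machines

**Machines.** A machine $M$ has two infinite stacks of bits and finitely many control states, including an initial state $q_0$ and a halting state $q_h\ne q_0$. Each state other than $q_h$ either pushes a fixed bit and passes to a fixed state, or pops a bit and branches on it.

An input $u=(u_1,u_2)$ is a pair of finite words placed on top of the stacks. It is *proper* if $M$ never pops any of the bits below these words and, should it halt, leaves nothing above those bits. The running time $T(u)\in\mathbb N\cup\{\infty\}$ then depends on $u$ only.

By the usual simulation of a tape by two stacks with bottom markers [19], there are a *universal* machine and a computable sequence of proper inputs $u^n$ such that $T(u^n)<\infty$ exactly when the $n$-th Turing machine halts on the empty tape.

We identify a stack with the number in $(0,1)$ having it as binary expansion, and we consider only irrational numbers. A *rule* $(q,q',j,d)$ relates the configurations $(q,\xi)$ and $(q',\xi')$, where $\xi'_j=(\xi_j+d)/2$ and the other stack is unchanged. A push of $d$ leading from $q$ to $q'$ gives one such rule. So does a pop of $d$ leading from $q'$ to $q$. Of two related configurations one is the successor of the other, so their running times differ by at most one.

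**Rails.** A schedule can lower any register at any time. We therefore store *sets* of configurations, in such a way that lowering a register only shrinks the set. Four numbers $r_1,\dots,r_4$, the *rails*, describe the possibly empty rectangle

$$\operatorname{box}(r)=(1-r_2,\,r_1)\times(1-r_4,\,r_3).$$

A rule acts by $r_i\mapsto(r_i+\beta)/2$, with $\beta=d$ for $i=2j-1$ and $\beta=1-d$ for $i=2j$. This maps the box to its image under $\xi\mapsto\xi'$.

Call $r$ *$k$-safe for $q$* if every pair of irrationals $\xi\in\operatorname{box}(r)$ lies in $(0,1)^2$ and $M$ runs for more than $k$ steps from $(q,\xi)$. Lowering rails preserves this property. If $r\le1$, then $\operatorname{box}(r)\subseteq(0,1)^2$, which gives:

**(R)** Let $r\le1$ have image $r'$ under a rule $(q,q',j,d)$. If $r$ is $k$-safe for $q$, then $r'$ is $(k-1)$-safe for $q'$. If $r'$ is $k$-safe for $q'$, then $r$ is $(k-1)$-safe for $q$.

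**Registers and layouts.** We use the same symbol for a register and its value. Each register $e$ has a *nominal value* $n_e$. There are ten *data registers*:

- $f_1,\dots,f_4$, of nominal value 80, which store the rails as $r_i=f_i-80$;
- $a,b,a',b',w,w'$, of nominal value 40.

A *layout* is a sum of distinct data registers plus a constant *offset*. The *standard layout* is $f_1+f_2+f_3+f_4+w$.

The vertices of the following graph $\Gamma$ are the *address registers*, of nominal value 1000. There is a vertex for each control state. For each rule $(q,q',j,d)$ there is a path of 17 edges from $q$ to $q'$ with new interior vertices. Its odd edges are *idle* and its even edges are *active*. Edges 2–8 form the *block* of rail $2j-1$, and edges 10–16 form the block of rail $2j$.

In the block of rail $i$, put $f=f_i$ and $\kappa=40+\beta/2$. The layouts of its four active edges are the affine pieces of the functions below, each with the other three registers $f_l$ added.

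| Edge | Function | Entry layout | Exit layout |
|---|---|---|---|
| split | $\max(f,\ a+b)+\max(w,\ w')$ | $f+w$ | $a+b+w'$ |
| first comparison | $\max(a+b,\ a'+b,\ a'+a)+w'$ | $a+b+w'$ | $a'+b+w'$ |
| second comparison | $\max(a'+b,\ a'+b',\ b+b')+w'$ | $a'+b+w'$ | $a'+b'+w'$ |
| merge | $\max(a',\ f-\kappa)+\max(b'+w',\ w+\kappa)$ | $a'+b'+w'$ | $f+w$ |

A block splits $f$ into two parts, compares them in both directions, keeps one part, and returns the other to the reservoir $w$.

An idle edge has a single layout, namely the exit or entry layout of the adjacent active edges. Thus edges 1, 9 and 17 have the standard layout.

Finally, attach to $q_h$ a *tail* of two new edges. The first is idle and has the standard layout. The second, the *final edge*, has the standard layout and two *check* layouts. These are obtained by replacing $f_1+f_2$, respectively $f_3+f_4$, by the constant 161.

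**Terms.** A *state* $\sigma$ is an edge $hh'$ of $\Gamma$ together with one of its layouts $\ell$. Let $I_\sigma$ be the set of registers in $h+h'+\ell$, and let $o_\sigma$ be the offset of $\ell$. We use four kinds of terms:

- the *state terms* $\tau_\sigma=h+h'+\ell-2360$;
- the *caps* $\tau_\sigma+p_e-n_e-1$, for every state $\sigma$ and register $e\notin I_\sigma$;
- the *wall* $p(\mathcal R)-3380$;
- the *floor* $0$.

The *trigger* $\tau^\star$ is the state term of the final edge with the standard layout. Let $E'$ be the maximum of all other terms, so that $E=\max(E',\tau^\star)$.

**The instance $\mathcal P(M,G)$.** The central factor is the product of the large factor of Example 1 with the first factor of Example 2, with one exception: the trigger is combined only with $z=011$. Its neighbors are the Boolean factors of Example 1 and the second factor of Example 2, which we call the *trap leaf*.

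The factor graph is a star, all costs are half-integers, and the size is polynomial in that of $M$. If at most one coordinate of $y$ exceeds $G$, then

$$D(p,y)=y_1+y_2+y_3-\max y-\max\{E'(p)+\max y,\ \tau^\star(p)+y_1\}+\sum_e\min(0,p_e).\tag{4}$$

If $y_1=\max y$, this depends on $p$ as in (2). If $E'(p)\ge\tau^\star(p)$, it depends on $y$ as in (3).

**Starting points.** Fix a state $\sigma_0$ on an idle edge at $q_0$. For a proper input $u$, let $\operatorname{box}(r^0)$ be the open dyadic rectangle of stacks beginning with $u_1$ and $u_2$. Define $p^0$ on $I_{\sigma_0}$ by $f_i=80+r_i^0$ and $w=41-\sum_ir_i^0$, with both address registers equal to 1000.

Put $\varepsilon=2^{-|u_1|-|u_2|}/(10|\mathcal R|)$, where $|u_j|$ is the length of $u_j$. The open set $U(u)$ consists of all $(p,y)$ with

$$p_e\in(p_e^0-\varepsilon,\ p_e^0)\ \text{ for }e\in I_{\sigma_0},\qquad p_e\in(0,\varepsilon)\ \text{ otherwise},\qquad y_1\in(-1,0),\qquad y_2,y_3\in(-2,-1).$$

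Below, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $M$.

**Lemma 2 (Simulation).** *Let $(p,y)\in U(u)$. Then $\sigma_0$ is tight and $\frac12<E(p)<1$. If $T(u)<\infty$, then $O(T(u))$ operations of Example 1 lead to a point with $\tau^\star\ge E'+\frac12$.*

**Read-outs.** To control arbitrary schedules, we attach rails to every state. On the path of a rule $(q,q',j,d)$, the *read-out* of rail $i$ is

- $f_i-80$, if the rail has no block on this path or the state comes after its block;
- $(f_i-80+\beta)/2$, if the state comes before its block;
- $\eta+\kappa-80$, if the state lies in its block, with $\eta$ given by the next table.

| The layout contains | $\eta$ |
|---|---|
| $f$, on the split edge | $f/2$ |
| $a,b$ | $(a+b)/2$ |
| $a',b$ | $(a'+\max(a',b))/2$ |
| $a',a$ | $(a'+\max(a',a))/2$ |
| $b,b'$ | $(b+\min(b,b'))/2$ |
| $a',b'$, or $a'$ on the merge edge | $a'$ |
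| $f$, on the merge edge | $f-\kappa$ |

Such a state is *$k$-safe at $p$* if its read-out is $k$-safe for $q'$. A state on the tail with the standard layout is $k$-safe if $(f_i-80)_i$ is $k$-safe for $q_h$. The two check states are always $k$-safe.

Each read-out is a nondecreasing function of the registers in $I_\sigma$ alone. Lowering registers therefore preserves safety.

**Lemma 3 (Ties).** *Let $0\le p\le n+1$ and $E(p)>0$. If some tight state is $k$-safe, then every tight state is $(k-2)$-safe.*

Call $p\ge0$ *$k$-good* if either $E(p)=0$, or $p\le n+1$ and some tight state is $k$-safe.

**Lemma 4 (Invariance).** *A monotone move for (2) takes a $k$-good point to a $(k-2)$-good point. At every $0$-good point, $E'\ge\tau^\star$.*

## 4 Uncomputability of the Best Bound

**Theorem 1.** *The optimum of $\mathcal P(M,G)$ is $G$. Let $u$ be a proper input and $\phi\in U(u)$. Then $-5<D(\phi)<0$, and the following hold.*

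*(i) If $T(u)<\infty$, then $O(T(u)+G)$ basic steps lead from $\phi$ to a dual optimum.*

*(ii) Every sequence of monotone moves from $\phi$ that ends with $D>0$ has more than $T(u)/2-1$ moves. In particular, every run that ends with $D>0$ has $\Omega(T(u))$ messages, and $D^\star(\phi)\le0$ if $T(u)=\infty$.*

Part (i) uses only Algorithm 2 itself, whereas part (ii) covers all admissible messages. The following consequences therefore hold for Algorithm 2 as well as for the whole framework. The semi-decidability in (i) below is stated for $D^\star$.

**Corollary 1.** *Let $M$ be universal and fix $G$. On the single instance $\mathcal P(M,G)$, with a rational starting point $\phi$ as input:*

*(i) Deciding whether $D^\star(\phi)>0$ is complete for the semi-decidable problems.*

*(ii) No algorithm separates the starting points from which the optimum is reachable from those where every run closes at most a fraction $5/(G+5)$ of the gap $G-D(\phi)$.*

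*(iii) No computable function of $\phi$ bounds the number of messages needed to reach the optimum whenever it is reachable.*

Taking $G=500$ gives the statement in the abstract. Replacing $\theta$ by $\theta^\phi$ gives the same conclusions for the usual initialization $\phi=0$, with a fixed factor graph and the costs as input.

## 5 Fixed Points and Comparison to Coordinate Ascent

A dual point is *marginally consistent* [1] if one can choose nonempty sets of minimizers of the factors whose images agree on every coupling. No run improves such a point. The point $y=0$ of Example 2 cannot be improved either, although the minimizers of its two factors are disjoint. One might therefore suspect that Theorem 1 depends on a weakness of admissible messages on couplings with several rows. Part (iii) below shows that it does not.

**Theorem 2.** *(i) Theorem 1(i) also holds with exact maximizations of $D$ along single coordinates in place of basic steps. Hence, for a fixed concave piecewise-linear function, it is undecidable whether exact coordinate ascent with free order and tie-breaking can reach a maximizer from a given rational point.*

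*(ii) Merge all neighbors of the central factor into their product. Theorem 1 holds for the resulting decomposition into two factors, with admissible messages in place of basic steps.*

*(iii) Subdivide each of the three rows of the trap leaf by a Boolean factor of zero cost. Start with $p$ as in $U(u)$ and with zero on the six new rows. Then every coupling is a single row, and Theorem 1(i) and the statements on runs in Theorem 1(ii) hold. The suboptimal point $\phi=0$ is marginally consistent.*

The instance in (iii) is a CRF with Boolean variables and two higher-order terms with hard constraints.

**Remark.** Our instances are easy optimization problems, and the hardness concerns only what monotone messages can reach. The construction needs a factor of large, though fixed, arity. We do not know whether $D^\star$ is computable from arbitrary starting points for the three decompositions studied in [1]: pairwise CRFs, graph matching and multicut.

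## 6 Supplementary Material

### Proof of Lemma 1

Let $\Delta$ be admissible with minimizer $x^*$. By the sign condition, every configuration $x$ of the sender satisfies

$$\langle\theta_i^{\phi+\Delta},x-x^*\rangle=\langle\theta_i^\phi,x-x^*\rangle-\sum_{s:\ x,\,x^*\text{ differ in row }s}|\Delta(s)|.\tag{5}$$

The left side is nonnegative. If $x$ is another minimizer, the sum must vanish, which proves (i).

It follows that admissibility does not depend on the chosen minimizer. So the admissible messages form a convex set containing zero, which proves (ii).

By (5), $x^*$ remains a minimizer under every message lying coordinatewise between $0$ and $\Delta$. Hence the rows can be applied one at a time, and every part of such a step is admissible. An admissible change $t$ on one row raises the sender's minimum by $\max(t,0)$ and lowers the receiver's minimum by at most that amount. This proves (iii). ∎

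### Proof of Proposition 1

Fix the sender and its minimizer for each of the $N$ messages, and a minimizer of each factor at the end of the run. There are finitely many such choices. For each of them, admissibility, minimality and $D>\gamma$ form a system of rational linear inequalities in the messages. ∎

### Properties of the construction

We use four facts, the last of which is read off the definition of $\Gamma$ and the first table.

**(P1)** Every state has at most 8 registers, and $\tau_\sigma(n)\in[-\frac12,1]$. Hence, if $p\le n+1$,

$$\tau_\sigma(p)\le p_e-n_e+8\qquad\text{for all }e\in I_\sigma.$$

In particular, a state of positive value has $p_e>n_e-8$ on all its registers, and a state with a register of value at most 1 has negative value.

**(P2)** If $p\le n+1$, no cap exceeds its state term.

**(P3)** The wall is at most $\tau_\sigma(p)$ if and only if $p(\mathcal R\setminus I_\sigma)\le1020+o_\sigma$. All offsets lie in $[-41,161]$, and idle edges have offset 0.

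**(P4)** The graph $\Gamma$ has no triangles. Of two adjacent edges, at least one is idle, and its layout is also a layout of the other. Two adjacent idle edges meet at a control state. On an active edge, no layout has its registers contained in those of another.

### Proof of Lemma 2

At $p^0$ the term $\tau_{\sigma_0}$ equals 1. So its value $E_0$ at $p$ lies in $(\frac12,1)$. We have $p\le n+1$, and every other state contains a register of value less than 1. By (P1)–(P3), $\sigma_0$ is tight.

Now let $T(u)<\infty$. First lower all registers outside $I_{\sigma_0}$ to zero.

*Transitions.* Say that $p$ *represents* $\sigma$ if $0\le p\le n+1$, $p$ vanishes outside $I_\sigma$, and $\tau_\sigma(p)=E_0$. Suppose $p$ and $p'$ represent $\sigma$ and $\sigma'$, agree on $I_\sigma\cap I_{\sigma'}$, and satisfy $E(p\vee p')=E_0$. We can then pass from $p$ to $p'$ by raising the new registers and afterwards lowering the old ones to zero. Since $E$ is nondecreasing, it stays constant during the raises. The same procedure leads from $p'$ to $p$.

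We use the following transitions. Each assigns values to the new registers.

- (a) *Address:* pass to an adjacent edge with the same layout, giving the new address register the value of the one that is dropped.
- (b) *Split:* set $a=b=f/2$. In a second transition, set $w'=w$.
- (c) *Comparisons:* set $a'=a$ on the first comparison edge, and $b'=b$ on the second.
- (d) *Merge:* set $f=a'+\kappa$. In a second transition, set $w=b'+w'-\kappa$.

Each transition preserves the value $E_0$ of the current state. Assume for the moment that the new values lie in $[0,n_e+1]$ and that the box is nonempty. We check that $E(p\vee p')=E_0$.

The caps are covered by (P2). The wall is covered by (P3), because we add either one address register to a state of offset 0, or data registers of total value at most 82. By (P1), only states whose registers all lie in $I_\sigma\cup I_{\sigma'}$ can be positive. By (P4) and the first table, these are $\sigma$ and $\sigma'$, with two exceptions:

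- In (c) the third layout of the edge also occurs. It has value $E_0$, because the three registers involved are equal.
- On entering the final edge, the check states also occur. Their values are $E_0$ minus the respective side lengths of the box, so they are smaller than $E_0$.

*Following the machine.* Traversing a block replaces $f$ by $f/2+\kappa$, that is, $r_i$ by $(r_i+\beta)/2$. It preserves $f+w$. Traversing the path of a rule therefore applies the rule to the box, and traversing it backwards applies the inverse.

The initial box is a nonempty part of $\operatorname{box}(r^0)$. Since $u$ is proper, all its configurations execute the same instructions. We follow these instructions along $\Gamma$, forwards for a push and backwards for a pop. At each control state the box is then a nonempty subset of $(0,1)^2$.

Consequently every rail, before and after its block, lies in $[0,1]$. This gives $f_i\in[80,81]$ and $a,b,a',b'\in[40,41]$ whenever these registers are in use. On standard layouts, the quantity $w-40+\sum_ir_i$ keeps its initial value, which lies in $(0,1)$. Hence $w,w'\in[36,41]$. Address values are only copied. This justifies the assumption made above.

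*The end of the computation.* After $O(T(u))$ transitions we reach $q_h$, and we continue along the tail to the trigger. Side $j$ of the initial box had length at least $2^{-|u_j|}-2\varepsilon$. As $u$ is proper, it has been stretched by the factor $2^{|u_j|}$, so it now exceeds $\frac12$.

Thus both check states are below $E_0-\frac12$. So are the floor, the wall, the remaining states and all caps, by (P1)–(P3) and because the registers outside the trigger are zero. Hence $\tau^\star=E_0\ge E'+\frac12$. ∎

### Proof of Lemma 3

Let $\sigma$ and $\sigma'$ be distinct tight states. We show that if either is $k$-safe, the other is $(k-2)$-safe. By (P1), all their registers satisfy $p_e>n_e-8$.

We first note a fact about the tail. If a check state is tight, its value is at least $\tau^\star$. Then $r_1+r_2\le1$ or $r_3+r_4\le1$, where $r_i=f_i-80$. So $\operatorname{box}(r)$ is empty, and *every* state on the tail is $k$-safe for all $k$.

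*Case 1: both states lie on the same edge.* For the final edge, one of them is a check state, and the fact above applies. For an active edge, we show that their values of $\eta$ agree, so that their read-outs are equal.

On a split or merge edge, a tight layout attains both maxima in the table. If the two formulas for $\eta$ differ, then $f=a+b$ or $a'=f-\kappa$, respectively, and the values agree. On the comparison edges there are six possibilities.

| Tight layouts | Consequence | Common value of $\eta$ |
|---|---|---|
| $a+b$ and $a'+b$ | $a=a'\le b$ | $(a+b)/2$ |
| $a+b$ and $a'+a$ | $b=a'\le a$ | $(a+b)/2$ |
| $a'+b$ and $a'+a$ | $a=b\le a'$ | $a'$ |
| $a'+b$ and $a'+b'$ | $b=b'\le a'$ | $a'$ |
| $a'+b$ and $b+b'$ | $a'=b'\le b$ | $(a'+b)/2$ |
| $a'+b'$ and $b+b'$ | $a'=b\le b'$ | $a'$ |

In each row, the inequality holds because the third layout of the edge is no larger than the two tight ones.

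*Case 2: the edges are disjoint.* The address registers of $\sigma'$ give $p(\mathcal R\setminus I_\sigma)>1984$. The wall is at most $E=\tau_\sigma$, so (P3) bounds this sum by 1181. Hence this case does not occur.

*Case 3: the edges are adjacent.* By (P4) we may assume that $\sigma$ lies on an idle edge. Then $p(\mathcal R\setminus I_\sigma)\le1020$ by (P3). One address register of $\sigma'$ lies outside $I_\sigma$ and contributes more than 992. A data register of $\sigma'$ outside $I_\sigma$ would contribute more than 32, which is impossible. So all data registers of $\sigma'$ belong to $\sigma$.

- If $\sigma'$ lies on an active edge, the two layouts coincide by (P4). The read-outs then coincide by their definition.
- If $\sigma'$ lies on the final edge, it is either a check state, treated above, or the trigger, which has the same safety condition as $\sigma$.
- If $\sigma'$ lies on an idle edge, the two edges meet at a control state $q$ and have the standard layout. Put $r_i=f_i-80\le1$. For each of the two states, $k$-safety means either that $r$ is $k$-safe for $q$, or that the image of $r$ under a rule $(q,q',j,d)$ is $k$-safe for $q'$. At most two applications of (R) give the claim. ∎

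### Proof of Lemma 4

Let $p$ be $k$-good, and consider a monotone move of register $e$. Along any such move that keeps $p\ge0$, the function $E$ does not increase. If $E(p)=0$, it therefore stays zero. Assume now that $E(p)>0$, and let $\sigma$ be tight and $k$-safe.

*Raising $p_e$.* Monotonicity forces $E$ to stay constant. Hence $e\notin I_\sigma$, and $\sigma$ remains tight and $k$-safe. The cap of $\sigma$ and $e$ does not exceed $E=\tau_\sigma$, so $p_e\le n_e+1$ still holds.

*Lowering $p_e$ while $p_e\ge0$.* If $e\notin I_\sigma$, then $\sigma$ remains tight and $k$-safe. Suppose $e\in I_\sigma$. All terms containing $e$ decrease at the same rate. So $\sigma$ remains tight and $k$-safe until the move ends or some term not containing $e$ is tight.

Consider the first moment at which the latter happens. If $E=0$ at that moment, it stays zero. Otherwise the new tight term is a state term or a cap, since the wall contains $e$. By (P2), some state $\sigma'$ with $e\notin I_{\sigma'}$ is then tight. It is $(k-2)$-safe by Lemma 3, and it remains tight and $(k-2)$-safe for the rest of the move.

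*Lowering $p_e$ below zero.* When $p_e$ reaches zero, the floor or some state of positive value is tight, by the preceding analysis. By (P1), this term does not contain $e$. Lowering $p_e$ further leaves $E$ unchanged and decreases $\min(0,p_e)$, so it is not part of a monotone move. This argument also covers the case $E(p)=0$.

For the last claim, suppose that $p$ is $0$-good and $\tau^\star>E'$. Then $E>0$, and the trigger is the only tight state, so it is $0$-safe. The running time from $q_h$ is zero, so its box must be empty. But then one of the check states is at least $\tau^\star$, a contradiction. ∎

### Proof of Theorem 1

The floor combined with $z=110$ extends to a feasible integer solution of cost $G$. Since $E(0)=0$, formula (4) gives $D=G$ at $p=0$, $y=(G,G,G)$. So the optimum is $G$. On $U(u)$ we have $D=y_2+y_3-y_1-E(p)\in(-5,0)$ by Lemma 2.

*(i)* We proceed in four phases.

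First, the trap leaf sends its maximal message. Its minimizer is $100$. An admissible message thus leads to a point $y'$ with $y_1'\le y_1$ and $y_k\le y_k'\le y_1'$ for $k=2,3$. Its norm is at most $y_1-y_2-y_3+y_1'$. The unique maximum is attained at $y'=(y_1,y_1,y_1)$, which is admissible because $y_1\le G$.

Second, we perform the operations of Lemma 2. The coordinates of $y$ are now equal, so the minimizers of the central factor correspond exactly to the tight terms. The operations are therefore basic steps, as in Example 1. We obtain $m:=\tau^\star-E'\ge\frac12$.

Third, we escape from the trap. Let $y=(t,t,t)$ with $t<G$. The unique minimizer of the central factor is the trigger with $z=011$. Its admissible messages to the trap leaf are given by

$$\Delta_1\le0\le\Delta_2,\Delta_3,\qquad \Delta_2-\Delta_1\le m,\qquad\Delta_3-\Delta_1\le m.$$

The unique message of largest norm is $(0,m,m)$. Send it with weight $s/m$, where $s=\min(m,G-t)$, so that $y=(t,t+s,t+s)$.

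Now $010$ and $001$ both minimize the trap leaf. By Lemma 1(i), its messages vanish on rows 2 and 3. Relative to the minimum, its configurations with $z_1=1$ have costs $s$, $G-t$ and $G-t$. Its maximal message therefore raises $y_1$ by $s$. These two basic steps have replaced $t$ by $t+s$, and after $O(G)$ repetitions $y=(G,G,G)$.

Finally, we lower all registers to zero and arrive at $D=G$.

*(ii)* Let $k<T(u)$ be an integer. The initial rails are $k$-safe for $q_0$. By (R) and Lemma 2, the initial $p$ is $(k-1)$-good. We claim that after $N\le(k-1)/2$ monotone moves,

$$p\text{ is }(k-1-2N)\text{-good}\qquad\text{and}\qquad y_1=\max y\le0.$$

We use induction on $N$. Under a move of $p$, the bound (4) equals (2) up to a constant, so Lemma 4 applies. Before a move of $y$, the point $p$ is $0$-good, so $E'\ge\tau^\star$ by Lemma 4. During this move two coordinates of $y$ remain nonpositive. Hence (4) equals (3) up to a constant, and Example 2 applies. This proves the claim.

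At every such point, $D=y_2+y_3-y_1-E(p)\le0$. Take $k=T(u)-1$, or $k$ arbitrarily large if $T(u)=\infty$. This gives the bound on the number of moves. By Lemma 1(iii), one message amounts to at most $|\mathcal R|+3$ monotone moves. ∎

### Proof of Corollary 1

The center $\phi^n$ of $U(u^n)$ is rational and computable from $n$. By Theorem 1, the optimum is reachable from $\phi^n$ if the $n$-th Turing machine halts, and $D^\star(\phi^n)\le0$ otherwise. In the second case, a run closes at most the fraction $-D(\phi^n)/(G-D(\phi^n))\le5/(G+5)$ of the gap. Together with Proposition 1, this proves (i) and (ii). A computable bound as in (iii) would, by Proposition 1, decide the halting problem. ∎

### Proof of Theorem 2

*(i)* By concavity, an exact coordinate maximization is a monotone move, so Theorem 1(ii) applies. Conversely, split the run of Theorem 1(i) into single rows by Lemma 1(iii), and discard steps of length zero. Each remaining step ends at a maximizer along its coordinate:

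- When a register is raised, $D$ is constant on the traversed segment. By concavity this segment consists of maximizers.
- When a register is lowered, it ends at zero. The bound is nondecreasing in $p_e$ below zero and nonincreasing above zero.
- When $y_k$ is raised, $D$ does not decrease, and the step ends with $y_k=\max y$. Beyond this point the trap leaf has slope $-1$ in $y_k$ and the central factor has slope at most $1$.

*(ii)* Merging the neighbors leaves the function $D$ unchanged, and with it the monotone moves. Every message in the proof of Theorem 1(i) remains admissible, since a minimizer of the product is a tuple of minimizers of its components.

*(iii)* Split a run into single rows. Suppose that the six new dual variables are zero and that $E'\ge\tau^\star$. Then the central factor, the trap leaf and the three inserted factors each have minimizers with both values on each of their new rows. By Lemma 1(i), no message changes these variables. The induction of Theorem 1(ii) therefore applies with $y=0$.

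If $T(u)<\infty$, use the run of Theorem 1(i) without its first phase. Send each message of the third phase row by row. After each row, let the inserted factor pass on what it has received, which is its maximal message and restores its zero cost. Admissibility depends only on the sender's costs, so all these steps are admissible. An admissible message on a single row is a fraction of the maximal one, so they are basic steps.

Finally, at $\phi=0$ choose the following minimizers: the floor with all $z\in Z$ in the central factor, the three unit vectors in the trap leaf, both labels in the inserted factors, and label 0 in the register factors. Their images agree on every coupling. So $\phi=0$ is marginally consistent, and $D(0)=0<G$. ∎
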